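\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sX}{\mathbb{X}}
\newcommand{\sD}{\mathbb{D}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hy}{\widehat y}
\newcommand{\hq}{\widehat q^{\,\mathrm{trap}}}
\newcommand{\eI}{\epsilon_{\mathrm I}}
\newcommand{\eII}{\epsilon_{\mathrm{II}}}

\title{The $\theta$-Trapezoidal Solver for Discrete Diffusion Models:\\
An Elementary Proof of Second-Order Convergence}
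\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling from a discrete diffusion model amounts to simulating a jump process
with learned rates. For this task Ren et al.\ proposed the
$\theta$-Trapezoidal method, and their main theorem states that its
discretization error in KL divergence is quadratic in the step size. Their
argument changes measure on path space and estimates ten error terms. We give a
short proof that records the order of the jumps within a step and forgets their
times. The true process and the sampler then give each sequence of jumps an
explicit probability. These probabilities are compared to leading order for at
most two jumps, and an exponential series bounds the rest. No stochastic
calculus or generator expansion is used. The proof needs only Lipschitz
regularity in time and either one of the two original conditions on the score
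error. It also repairs a gap: on a two-state example, the path-space quantity
estimated in the original argument is at least linear in the step size.
\end{abstract}

\section{Introduction}

A discrete diffusion model produces samples by running a continuous-time Markov
chain backward from noise to data~\cite{campbell}. Each evaluation of the
backward rates calls a neural network, so large time steps are desirable. The
usual $\tau$-leaping sampler~\cite{gillespie,campbell} freezes the rates during
a step, and its standard KL guarantee is linear in the step size
$\kappa$~\cite{ren2024}. Ren, Chen, Zhu, Guo, Chen, Rotskoff, Tao, and
Ying~\cite{ren2025} brought the two-stage $\theta$-Trapezoidal method to this
setting. Their main result~\cite[Thm.~5.4]{ren2025} is
\begin{equation}
  \KL(p_\delta\|\hq_{T-\delta})\lesssim \exp(-T)+(\eI+\eII)T+\kappa^2T,
  \label{eq:original}
\end{equation}
where $T$ is the time horizon, $\delta$ is the early stopping time, and
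$\eI,\eII$ measure the score error.

The argument in~\cite{ren2025} represents the sampler as a stochastic integral,
applies a Girsanov theorem, and splits the result into ten terms, most of which
are treated with Dynkin's formula. A comparison of paths, however, penalizes the
sampler for jumping at the wrong moments within a step, although these moments
have no effect on its output. We compare only the ordered lists of jumps.
Second-order accuracy then comes down to one identity for lists of length two,
displayed in~\eqref{eq:key}.

\paragraph{Our Contributions.}
\begin{itemize}[leftmargin=12pt,itemsep=2pt,topsep=2pt]
\item We give an \emph{elementary, self-contained proof}
of~\eqref{eq:original}. Its only general tools are the chain rule, data
processing, and $\KL\le\chi^2$.
\item We obtain a \emph{slightly stronger statement}: Lipschitz continuity
replaces $C^2$ regularity, and $\min\{\eI,\eII\}$ replaces $\eI+\eII$.
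\item We show by example that the path-space bound used in~\cite{ren2025}
\emph{cannot give the rate $\kappa^2$}, and we locate an estimate there that
fails.
\end{itemize}

\subsection{Related Works}

\paragraph{Weak Trapezoidal Schemes.}
The scheme originates with Anderson and Mattingly~\cite{am} for SDEs. Hu, Li,
and Min~\cite{hlm} and Anderson and Koyama~\cite{ak} carried it over to jump
processes; see~\cite{smf} for a recent variant. Apart from~\cite{ren2025}, the
closest analysis to ours is~\cite{ak}, which uses Dynkin's formula to obtain a
third-order one-step error for expectations of test functions. The cancellation
in~\eqref{eq:key} is the order condition of these works, written for a single
pair of jumps. What we add is the comparison of jump sequences in $\chi^2$,
which turns this cancellation into a KL bound and accommodates rates that are
accurate only on average.

\paragraph{Error Analysis of Discrete Diffusion Models.}
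Campbell et al.~\cite{campbell} sum one-step errors of $\tau$-leaping in total
variation. KL bounds for first-order samplers have been proved both with a
Girsanov theorem~\cite{ren2024,dhw} and without one~\cite{liang}. Our reduction
to a single step by the chain rule is standard and appears, for instance,
in~\cite{dhw}. Wan et al.~\cite{wan} prove a one-step path-space lower bound for
the Euler sampler, whose mechanism also drives our example in
App.~\ref{app:path}. We know of no argument for~\eqref{eq:original} in the
literature other than that of~\cite{ren2025}.

\section{Preliminaries}

\subsection{Discrete Diffusion Models}

As in the analysis of~\cite{ren2025}, the state space is the torus
$\sX=(\mathbb Z/S\mathbb Z)^d$, and the set of jumps is $\sD=\sX\setminus\{0\}$.
The \emph{forward process} has marginals satisfying
$\frac{\dif}{\dif t}p_t=Q_tp_t$ and limiting distribution $p_\infty$. Here
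$Q_t(y,x)$ is the rate from $x$ to $y$ and is continuous in $t$. The
\emph{backward process} $(y_s)$ is the Markov chain with $y_s\sim p_{T-s}$ that
jumps from $x$ to $x+\nu$ with intensity
\[
  \mu_s(\nu,x)=\frac{p_{T-s}(x+\nu)}{p_{T-s}(x)}\,Q_{T-s}(x,x+\nu).
\]
Substituting a learned score for the ratio gives the \emph{estimated intensity}
$\hmu_s(\nu,x)\ge0$.

Put $\sX_+=\{x:p_T(x)>0\}$. The forward process stays where it is with positive
probability, so every $p_t$ with $t\le T$ is supported in $\sX_+$. A jump $\nu$
is \emph{permissible} at $x\in\sX_+$ if $p_{T-s}(x)\mu_s(\nu,x)>0$ for some
$s\in[0,T-\delta]$, in which case $x+\nu\in\sX_+$. We write $J(x)$ for the set of
such jumps.

\subsection{Divergence Inequalities}

We use two textbook facts. Suppose $p'$ is the law of $F(x,w)$, where $x\sim p$
and then $w\sim P_x$, and $q'$ is the law of $F(x,w)$, where $x\sim q$ and then
$w\sim K_x$. The chain rule and data processing give
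\begin{equation}
  \KL(p'\|q')\le\KL(p\|q)+\E_{x\sim p}\,\KL(P_x\|K_x).
  \label{eq:chain}
\end{equation}
For distributions $P\ll K$ on a countable set, $\log u\le u-1$ gives
\begin{equation}
  \KL(P\|K)\le\chi^2(P\|K)=\sum_{w:\,K(w)>0}\frac{(P(w)-K(w))^2}{K(w)}.
  \label{eq:chi}
\end{equation}

\section{Algorithm: The \texorpdfstring{$\theta$}{theta}-Trapezoidal Method}

Fix $\theta\in(0,1]$ and a grid $0=s_0<\dots<s_N=T-\delta$, and set
\[
  \Delta_n=s_{n+1}-s_n,\qquad \kappa=\max_n\Delta_n,\qquad
  \rho_n=s_n+\theta\Delta_n,\qquad \beta=\theta^2+(1-\theta)^2.
\]
The method~\cite[Alg.~2]{ren2025} draws $\hy_0\sim p_\infty$ and iterates the two
stages
\begin{equation}
\begin{aligned}
  \hy^*_{\rho_n}&=\hy_{s_n}+\sum_{\nu\in\sD}\nu\,
    \gP\big(\theta\Delta_n\,\hmu_{s_n}(\nu,\hy_{s_n})\big),\\
  \hy_{s_{n+1}}&=\hy^*_{\rho_n}+\sum_{\nu\in\sD}\nu\,
    \gP\Big(\tfrac{\Delta_n}{2\theta}
    \big(\hmu_{\rho_n}(\nu,\hy^*_{\rho_n})
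    -\beta\hmu_{s_n}(\nu,\hy_{s_n})\big)_+\Big),
\end{aligned}
\label{eq:alg}
\end{equation}
where each $\gP(\lambda)$ is a fresh Poisson variable of mean $\lambda$. We denote
the law of $\hy_{s_n}$ by $\hq_{s_n}$.

In~\cite{ren2025} the second mean is written as
$(1-\theta)\Delta_n(\alpha_1\hmu^*_{\rho_n}-\alpha_2\hmu_{s_n})_+$, with
$\alpha_1=\frac1{2\theta(1-\theta)}$ and $\alpha_2=\beta\alpha_1$. We have
cancelled the factor $1-\theta$, which also gives the update a meaning at
$\theta=1$.

\section{Theoretical Analysis}

\subsection{Assumptions}

The following are Assumps.~5.1--5.3 of~\cite{ren2025}, with the constants named
and with $C^2$ weakened to Lipschitz.

\begin{assumption}[Convergence of Forward Process]\label{ass:mix}
$\KL(p_T\|p_\infty)\le C_0\exp(-T)$ for a constant $C_0$.
\end{assumption}

\begin{assumption}[Regularity of Intensity]\label{ass:reg}
There are constants $0<m\le M$ and $L$ such that, for $x\in\sX_+$ and
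$\nu\in J(x)$, the maps $s\mapsto\mu_s(\nu,x)$ and $s\mapsto\hmu_s(\nu,x)$ are
$L$-Lipschitz from $[0,T-\delta]$ to $[m,M]$.
\end{assumption}

Since its rates are bounded, the backward process also stays where it is with
positive probability. Hence $p_t$ has support exactly $\sX_+$ for all
$t\in[\delta,T]$.

\begin{assumption}[Estimation Error]\label{ass:est}
Let $\phi(u,v)=u\log\frac uv-u+v$. For $0\le n<N$ and $s\in\{s_n,\rho_n\}$,
\[
  \E\sum_{\nu\in\sD}\phi\big(\mu_s(\nu,y_s),\hmu_s(\nu,y_s)\big)\le\eI,
  \qquad
  \E\sum_{\nu\in\sD}\big|\mu_s(\nu,y_s)-\hmu_s(\nu,y_s)\big|\le\eII.
\]
\end{assumption}

The bound~\eqref{eq:original} concerns the regime $\kappa\to0$, and we take
$\kappa\le1$ throughout. In our proofs, the constants in $\lesssim$, $\gtrsim$,
and $\gO(\cdot)$ depend only on $\theta,m,M,L$, and $|\sD|$.

\subsection{Convergence Guarantees}

\begin{theorem}[Second-Order Convergence]\label{thm:main}
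Let $\theta\in(0,1]$, and let Assumps.~\ref{ass:mix}--\ref{ass:est} hold. Suppose,
as in~\cite{ren2025}, that the extrapolated intensity is nonnegative: almost
surely,
\begin{equation}
  \hmu_{\rho_n}(\nu,\hy^*_{\rho_n})\ge\beta\,\hmu_{s_n}(\nu,\hy_{s_n})
  \qquad\text{for all $n$ and $\nu$.}
  \label{eq:pos}
\end{equation}
Then, for a constant $C=C(\theta,m,M,L,|\sD|)$,
\[
  \KL(p_\delta\|\hq_{T-\delta})
  \le C_0\exp(-T)+C\min\{\eI,\eII\}\,T+C\kappa^2T.
\]
In particular, \eqref{eq:original} holds.
\end{theorem}

The full proof is in App.~\ref{app:proofs}, and its idea is a count of powers of
the step size $h$. A given sequence of $k$ jumps has probability of order $h^k$
under both the backward process and the sampler. Sequences with $k\ge3$ therefore
add only $\gO(h^3)$ to the sum in~\eqref{eq:chi}. For $k=1,2$ and exact scores,
the two probabilities agree to leading order. Since~\eqref{eq:chi} squares their
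difference, these sequences add $\gO(h^{2k+2}/h^k)=\gO(h^{k+2})$. The empty
sequence adds $\gO(h^4)$. One step thus costs $\gO(h^3)$.

\begin{remark}[Dependence on the Dimension]
If $p_T$ has full support, the constant $C$ depends on the state space only
through $B=\max_x|J(x)|$, which is $d(S-1)$ for coordinatewise uniform noise. If
also $4BM^2\kappa\le\theta^3m$, every exponent in the proof is at most one in
absolute value, and $C$ is polynomial in $B,M,L,1/m$, and $1/\theta$.
\end{remark}

\begin{remark}[Scope of the Positivity Hypothesis]
Condition~\eqref{eq:pos} forces the set of permissible jumps to be constant along
trajectories (Lem.~\ref{lem:alphabet}). The theorem, here as in~\cite{ren2025},
therefore does not cover masked models, in which an unmasking jump cannot be
repeated.
\end{remark}

\section{Conclusion and Future Works}

The $\theta$-Trapezoidal method is second-order accurate in KL divergence because
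it gives every ordered pair of jumps the correct probability to leading order.
Discarding the jump times is enough to turn this observation into a proof. We
have not treated the $\theta$-RK-2 method of~\cite{ren2025}. It would be useful to
know whether matching longer jump sequences leads to practical solvers of higher
order, and whether a comparable argument applies to schemes designed for masked
models.

\begin{thebibliography}{99}

\bibitem{campbell}
A.~Campbell, J.~Benton, V.~De~Bortoli, T.~Rainforth, G.~Deligiannidis, and
A.~Doucet. A continuous time framework for discrete denoising models.
\emph{NeurIPS}, 2022. arXiv:2205.14987.

\bibitem{gillespie}
D.~T. Gillespie. Approximate accelerated stochastic simulation of chemically
reacting systems. \emph{J. Chem. Phys.}, 115:1716--1733, 2001.

\bibitem{ren2024}
Y.~Ren, H.~Chen, G.~M. Rotskoff, and L.~Ying. How discrete and continuous
diffusion meet: Comprehensive analysis of discrete diffusion models via a
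stochastic integral framework. arXiv:2410.03601, 2024.

\bibitem{ren2025}
Y.~Ren, H.~Chen, Y.~Zhu, W.~Guo, Y.~Chen, G.~M. Rotskoff, M.~Tao, and L.~Ying.
Fast solvers for discrete diffusion models: Theory and applications of high-order
algorithms. \emph{NeurIPS}, 2025. arXiv:2502.00234.

\bibitem{am}
D.~F. Anderson and J.~C. Mattingly. A weak trapezoidal method for a class of
stochastic differential equations. \emph{Commun. Math. Sci.}, 9:301--318, 2011.

\bibitem{hlm}
Y.~Hu, T.~Li, and B.~Min. A weak second order tau-leaping method for chemical
kinetic systems. \emph{J. Chem. Phys.}, 135:024113, 2011.

\bibitem{ak}
D.~F. Anderson and M.~Koyama. Weak error analysis of numerical methods for
stochastic models of population processes. arXiv:1102.2922, 2011.

\bibitem{smf}
M.~Scott, S.~McCallum, and J.~Foster. A binomial-adjusted $\theta$-trapezoidal
tau-leaping method for chemical kinetic systems. arXiv:2611.16975, 2026.

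\bibitem{dhw}
D.~Dmitriev, Z.~Huang, and Y.~Wei. Efficient sampling with discrete diffusion
models: Sharp and adaptive guarantees. arXiv:2602.15008, 2026.

\bibitem{liang}
Y.~Liang, Y.~Liang, L.~Lai, and N.~Shroff. Discrete diffusion models: Novel
analysis and new sampler guarantees. arXiv:2509.16756, 2025.

\bibitem{wan}
Z.~Wan, Y.~Ouyang, L.~Xie, H.~Zha, F.~Fang, and G.~Cheng. Corrected samplers for
discrete flow models. arXiv:2601.22519, 2026.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

App.~\ref{app:main} deduces the theorem from a one-step bound, which is proved in
App.~\ref{app:lemmas}.

\subsection{Convergence Analysis of the
\texorpdfstring{$\theta$}{theta}-Trapezoidal Method}\label{app:main}

A \emph{word} is a finite, possibly empty, sequence $w=(\nu_1,\dots,\nu_k)$ of
jumps. For a step $n$ and a state $x\in\sX_+$, we define two laws on words.
\begin{itemize}[leftmargin=12pt,itemsep=2pt,topsep=2pt]
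\item $P_{n,x}$ is the law of the successive jumps of the backward process in
$(s_n,s_{n+1}]$, given $y_{s_n}=x$.
\item $K_{n,x}$ is the law of the jumps drawn in~\eqref{eq:alg}, given
$\hy_{s_n}=x$. We list those of the first stage and then those of the second,
each group with multiplicity and in uniformly random order.
\end{itemize}
In both cases, the next state is $x+\nu_1+\dots+\nu_k$. We measure the score error
at $x$ by
\[
  e_t(x)=\sum_{\nu\in J(x)}\big(\mu_t(\nu,x)-\hmu_t(\nu,x)\big)^2+r_t(x),
  \qquad r_t(x)=\sum_{\nu\notin J(x)}\hmu_t(\nu,x).
\]

\begin{proposition}[One-Step Error]\label{prop:step}
Under the hypotheses of Thm.~\ref{thm:main}, for all $n$ and $x\in\sX_+$,
\[
  \KL(P_{n,x}\|K_{n,x})\lesssim
  \Delta_n\,e_{s_n}(x)
  +\Delta_n\,\E\big[e_{\rho_n}(y_{\rho_n})\mid y_{s_n}=x\big]+\Delta_n^3.
\]
\end{proposition}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
For $u,v\in[m,M]$ we have $(u-v)^2\le M|u-v|$, and also
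$(u-v)^2\le2M\phi(u,v)$ because $\partial_u^2\phi\ge1/M$. Moreover
$\phi(0,v)=|0-v|=v$. Assump.~\ref{ass:est} therefore gives
$\E\,e_t(y_t)\lesssim\min\{\eI,\eII\}$ for $t\in\{s_n,\rho_n\}$.
By~\eqref{eq:chain} and Prop.~\ref{prop:step},
\[
  \KL(p_{T-s_{n+1}}\|\hq_{s_{n+1}})\le\KL(p_{T-s_n}\|\hq_{s_n})
  +C\Delta_n\big(\min\{\eI,\eII\}+\kappa^2\big).
\]
Sum over $n$, and apply Assump.~\ref{ass:mix} to the initial term
$\KL(p_T\|p_\infty)$.
\end{proof}

\subsection{Lemmas and Propositions}\label{app:lemmas}

Fix $n$, and write $s=s_n$, $\rho=\rho_n$, and $h=\Delta_n$. Since
$p_T\ll p_\infty$ and the sampler may make no jump at all, $\hy_s$ takes each
value in $\sX_+$ with positive probability. Thus~\eqref{eq:pos} gives
\begin{equation}
  \hmu_\rho(\cdot,y)\ge\beta\,\hmu_s(\cdot,x)
  \quad\text{whenever $x\in\sX_+$ and the first stage can lead from $x$ to $y$.}
  \label{eq:pos2}
\end{equation}
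Below we use only~\eqref{eq:pos2} and Assump.~\ref{ass:reg}.

\paragraph{Error on Permissible Jumps.}
We first suppose that $r\equiv0$ on $\sX_+$. This is automatic when $p_T$ has full
support, since $\mu$ and $\hmu$ share the factor $Q$. The last part of this
subsection removes the restriction.

\begin{lemma}\label{lem:alphabet}
If $x\in\sX_+$ and $\nu\in J(x)$, then $J(x+\nu)=J(x)$.
\end{lemma}

\begin{proof}
The first stage can lead from $x$ to $x+\nu$, so~\eqref{eq:pos2} gives
$J(x)\subseteq J(x+\nu)$. In particular $\nu\in J(x+\nu)$, and iterating gives
$J(x)\subseteq J(x+\nu)\subseteq\dots\subseteq J(x+S\nu)=J(x)$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:step} when $r\equiv0$]
Write $P=P_{n,x}$, $K=K_{n,x}$, and $J=J(x)$. By Lem.~\ref{lem:alphabet}, both
laws are carried by words with letters in $J$, and the intensities of these
letters lie in $[m,M]$ at every state $x_j=x+\nu_1+\dots+\nu_j$ along such a word.
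Put
\[
  a=\hmu_s(\cdot,x),\qquad
  c_y=\frac{\hmu_\rho(\cdot,y)-\beta a}{2\theta},\qquad
  |v|=\sum_{\nu\in J}v(\nu).
\]
By~\eqref{eq:pos2}, $0\le c_{x_j}\le M/(2\theta)$. Lipschitz continuity and
$1-\beta=2\theta(1-\theta)$ give
\begin{equation}
  c_x=(1-\theta)a+\gO(h).
  \label{eq:cx}
\end{equation}

Let $w=(\nu_1,\dots,\nu_k)\in J^k$. Integrating over the jump times, with $t_0=s$
and $t_{k+1}=s+h$, we have
\begin{equation}
  P(w)=\int_{s<t_1<\dots<t_k<s+h}
  e^{-\sum_{i=0}^k\int_{t_i}^{t_{i+1}}|\mu_t(\cdot,x_i)|\dif t}
  \prod_{i=1}^k\mu_{t_i}(\nu_i,x_{i-1})\,\dif t_1\cdots\dif t_k.
  \label{eq:P}
\end{equation}
Independent Poisson counts with means $\lambda(\nu)$, listed in random order,
spell $w$ with probability $e^{-|\lambda|}\prod_i\lambda(\nu_i)/k!$. Summing over
the number $j$ of first-stage jumps therefore gives
\begin{equation}
  K(w)=h^k\sum_{j=0}^k\frac{e^{-h(\theta|a|+|c_{x_j}|)}}{j!\,(k-j)!}
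  \prod_{i\le j}\big(\theta a(\nu_i)\big)\prod_{i>j}c_{x_j}(\nu_i).
  \label{eq:K}
\end{equation}
All exponents in~\eqref{eq:P} and~\eqref{eq:K} are nonpositive and $\gO(h)$,
uniformly in $w$. Let $\Lambda=2M/\theta$. Using the binomial theorem for the
upper bound on $K$ and the term $j=k$ for the lower bound, we get, uniformly in
$k$,
\begin{equation}
  \max\{P(w),K(w)\}\le\frac{(\Lambda h)^k}{k!},\qquad
  K(w)\gtrsim\frac{(\theta mh)^k}{k!}.
  \label{eq:crude}
\end{equation}
By~\eqref{eq:chi}, $\KL(P\|K)\le\sum_{k\ge0}R_k$, where
$R_k=\sum_{w\in J^k}(P(w)-K(w))^2/K(w)$. We bound every denominator
by~\eqref{eq:crude}.

\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=4pt]
\item \emph{No jump.} We have $P(\emptyset)=1-h|\mu_s(\cdot,x)|+\gO(h^2)$, and
$K(\emptyset)=1-h|a|+\gO(h^2)$ by~\eqref{eq:cx}. Hence
$R_0\lesssim h^2e_s(x)+h^4$.

\item \emph{One jump.} We have $P(\nu)=h\mu_s(\nu,x)+\gO(h^2)$, and
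$K(\nu)=ha(\nu)+\gO(h^2)$ by~\eqref{eq:cx}. Hence $R_1\lesssim h\,e_s(x)+h^3$.

\item \emph{Two jumps.} By~\eqref{eq:P} and Lipschitz continuity,
\[
  P(\nu,\nu')=\tfrac{h^2}2\,\mu_s(\nu,x)\,\mu_\rho(\nu',x+\nu)+\gO(h^3).
\]
By~\eqref{eq:cx}, the terms $j=0,1,2$ of~\eqref{eq:K} give
\begin{equation}
\begin{aligned}
  K(\nu,\nu')
  &=\tfrac{h^2}2\,a(\nu)\Big[(1-\theta)^2a(\nu')+2\theta\,c_{x+\nu}(\nu')
    +\theta^2a(\nu')\Big]+\gO(h^3)\\
  &=\tfrac{h^2}2\,\hmu_s(\nu,x)\,\hmu_\rho(\nu',x+\nu)+\gO(h^3).
\end{aligned}
\label{eq:key}
\end{equation}
All four intensities are at most $M$, so
$R_2\lesssim h^2e_s(x)+h^2\sum_{\nu\in J}e_\rho(x+\nu)+h^4$.

\item \emph{Three or more jumps.} By~\eqref{eq:crude} and $h\le1$,
\[
  \sum_{k\ge3}R_k\lesssim
  \sum_{k\ge3}\frac1{k!}\Big(\frac{|J|\Lambda^2h}{\theta m}\Big)^k\lesssim h^3.
\]
\end{enumerate}

Finally, \eqref{eq:P} applied on $(s,\rho]$ shows that
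$\P(y_\rho=x+\nu\mid y_s=x)\gtrsim h$ for every $\nu\in J$. The middle term in the
bound on $R_2$ is therefore $\lesssim h\,\E[e_\rho(y_\rho)\mid y_s=x]$. Adding
(i)--(iv) finishes the proof.
\end{proof}

\paragraph{Error on Impermissible Jumps.}
When $p_T$ lacks full support, the assumptions do not explicitly forbid $\hmu$
from charging impermissible jumps. We reduce this case to the previous one.

\begin{proof}[Proof of Prop.~\ref{prop:step} in general]
Let $x\in\sX_+$ and $A=\{\nu:\hmu_s(\nu,x)>0\}\supseteq J(x)$. The first stage
leads from $x$ exactly to the points of $x+H$, where $H$ is the subgroup generated
by $A$. We claim that
\begin{equation}
  y\in\sX_+\quad\text{and}\quad A\subseteq J(y)\qquad\text{for all }y\in x+H.
  \label{eq:claim}
\end{equation}
For $y\in x+H$ and $\nu\in A$, \eqref{eq:pos2} gives $Q_{T-\rho}(y,y+\nu)>0$. If
$y\notin\sX_+$, then $p_t(y)$ vanishes on $[0,T]$, and the forward equation at time
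$T-\rho$ forces $p_{T-\rho}(y+\nu)=0$. So $y+\nu\in\sX_+$ implies $y\in\sX_+$. As
$H$ is finite, steps in $-A$ lead from $x$ to all of $x+H$. Hence
$x+H\subseteq\sX_+$ and $\mu_\rho(\nu,y)>0$, which proves~\eqref{eq:claim}.

Now set $\hmu$ to zero on all impermissible jumps, and let $K^\circ$ be the
resulting law on words. By~\eqref{eq:claim}, this leaves the first stage unchanged
and preserves~\eqref{eq:pos2}. It does not increase $e_t$, so the previous case
gives the required bound for $\KL(P\|K^\circ)$. The Poisson variables removed from
a second stage started at $y$ have total mean at most $hr_\rho(y)/(2\theta)$. For
words with letters in $J(x)$ we thus have
$K(w)\ge K^\circ(w)\exp(-\frac h{2\theta}\max_jr_\rho(x_j))$, and so
\[
  \KL(P\|K)\le\KL(P\|K^\circ)+\frac h{2\theta}\sum_{y\in x+H}r_\rho(y)\,
  \P\big(y_t=y\text{ for some }t\in[s,s+h]\mid y_s=x\big).
\]
Let $\ell\le|\sD|$ be the least number of permissible jumps leading from $x$ to
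$y$. A visit to $y$ takes at least $\ell$ jumps, so it has probability at most
$(|\sD|Mh)^\ell$. On the other hand, \eqref{eq:P} on $(s,\rho]$ gives
$\P(y_\rho=y\mid y_s=x)\gtrsim h^\ell$. The last term in the display is therefore
$\lesssim h\,\E[r_\rho(y_\rho)\mid y_s=x]$, and $r_\rho\le e_\rho$.
\end{proof}

\section{Further Discussion on the Path-Space Bound}\label{app:path}

This section is not needed for the proof. The argument
in~\cite[App.~C.2]{ren2025} bounds the error by $\KL(p_T\|p_\infty)+G$, where
\[
  G=\E\int_0^{T-\delta}\sum_{\nu\in\sD}
  \phi\big(\mu_t(\nu,y_t),\hmu^{\mathrm{trap}}_t(\nu)\big)\,\dif t.
\]
Here $\hmu_t^{\mathrm{trap}}$ is the piecewise constant intensity of the sampler,
which equals $\hmu_{s_n}(\cdot,y_{s_n})$ on $(s_n,\rho_n)$. For exact scores it is
then asserted that $G\lesssim\kappa^2T$. The following example contradicts that
assertion.

Take $\sX=\mathbb Z/2\mathbb Z$, $\theta=\frac12$, exact scores, and a uniform
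grid. Let the forward rates be $2$ from $0$ to $1$ and $3$ from $1$ to $0$, and
let $p_0=(\frac35,\frac25)$ be the stationary distribution. Then $\mu_t(1,0)=2$
and $\mu_t(1,1)=3$. All assumptions hold with $\eI=\eII=0$, and~\eqref{eq:pos} holds
because $2\ge\frac12\cdot3$.

For $t\in(s_n,\rho_n)$, the event $y_t\ne y_{s_n}$ has probability
$\gtrsim t-s_n$. On this event the integrand of $G$ is at least
$\min\{\phi(2,3),\phi(3,2)\}>0$, and it is nonnegative everywhere. Each step thus
contributes $\gtrsim\kappa^2$, and
\[
  G\gtrsim\kappa\,(T-\delta).
\]

A step that fails is the treatment of the term (II.5) in~\cite{ren2025}, which uses
\[
  \E\big|\hmu_{\rho_n}(\nu,y^*_{\rho_n})-\hmu_{\rho_n}(\nu,y_{\rho_n})\big|
  \lesssim\Delta_n\eII+\Delta_n^2,
\]
where $y^*_{\rho_n}$ is an independent first stage started from $y_{s_n}$.
Dynkin's formula gives a bound of this size for the difference of the two
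expectations, but not for the expected absolute difference. In the example, the
left-hand side equals $\P(y^*_{\rho_n}\ne y_{\rho_n})$, which is of order
$\Delta_n$. By Thm.~\ref{thm:main}, the conclusion~\eqref{eq:original} is
nevertheless correct.

\end{document}
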